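\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,pifont}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\conv}{\textsf{conv}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\by}[2]{\overset{\text{\ding{#1}}}{#2}}

\title{A Short Proof of the Skip-Connection\\ Convergence Theorem for DARTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Xiong, Socher and Hoi explain the preference of differentiable architecture search (DARTS) for skip connections by a convergence theorem: gradient descent trains a wide cell at a linear rate, and the guaranteed rate increases with the skip weights. Their argument uses 24 lemmas and passes through the infinite-width kernel of the cell. In this work we prove the theorem from three short lemmas and two classical Gaussian inequalities, entirely at finite width. After centering across channels, every randomly initialized convolution has conditional mean zero, so Jensen's inequality bounds the expected feature Gram matrix in terms of the skip weights alone. A Gaussian moment inequality, applied to all layers at once, transfers this bound to the actual network. The proof also gives a larger rate and a step size that does not shrink with the width. One side claim of the original statement, the positivity of a data eigenvalue, is false in general. We prove the convergence claim whenever it is not vacuous.
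\end{abstract}

\section{Introduction}

DARTS~\cite{darts} searches for a network cell by placing a weighted mixture of candidate operations on each edge of a directed graph and learning the mixture weights. The resulting cells often contain too many skip connections~\cite{fair}. The main theorem of Zhou et al.~\cite[Theorem~1]{zhou} addresses this phenomenon. For fixed mixture weights and a sufficiently wide cell, it states that each gradient step of size $\eta$ multiplies the training loss by at most $1-\eta\lambda/4$, where $\lambda$ is explicit and increases with the skip weights.

The argument in~\cite{zhou} is long, for two reasons. It measures progress through the gradients of the convolution weights, so it must control back-propagated signals throughout training. It also compares their Gram matrix with an infinite-width limit, so it must define a kernel for every pair of nodes and carry concentration errors through the graph. We show that neither is needed.

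\medskip
\noindent\textbf{Contributions.} Our first contribution is a short and self-contained proof of the theorem, based on three observations.
\begin{itemize}
\item[(1)] Every node feeds the trained linear layer. The gradient of that layer alone gives the required rate, so only the Gram matrix $G$ of the forward features matters.
\item[(2)] The channels of a random convolution have equal conditional means. Subtracting the channel average therefore removes all internal convolutions in conditional expectation. What remains is a scalar linear recursion in the skip weights, and it bounds $\EE G$ from below.
\item[(3)] The features have derivative $O(m^{-1/2})$ with respect to the parameters, where $m$ is the width. This one estimate gives both the concentration of $G$ at initialization and its stability during training.
\end{itemize}

Our second contribution is the stronger result that this proof delivers. Its rate counts all paths of skip connections from the first node, and its step size is independent of $m$.

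\section{Related Work}

The proof in~\cite{zhou} adapts the kernel analysis of Du et al.~\cite{du}, and we know of no other proof of the theorem. Chen et al.~\cite{chen} studied graph-structured networks by propagating infinite-width kernels along paths, which gives upper bounds on the least eigenvalue. Zhu et al.~\cite{zhu} bounded the least eigenvalue of the tangent kernel for layered networks with searched activations and skip connections. These works treat different models and do not give the rate of~\cite{zhou}.

Our optimization argument is known. Nguyen~\cite{nguyen} simplified convergence proofs for feedforward ReLU networks by tracking only the features that enter the output layer, and observation (1) is that idea. The passage from a local Polyak--{\L}ojasiewicz inequality to a short trajectory and linear convergence follows Oymak and Soltanolkotabi~\cite{oymak} and Liu et al.~\cite{liu}. These methods require an eigenvalue bound at initialization. For a DARTS cell that bound carries the whole dependence of the rate on the architecture, and our main simplification lies there.

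Subtracting means to isolate skip connections appears for limiting kernels in~\cite{du} and~\cite[Lemma~24]{zhou}. Observation (2) is a finite-width form of this idea, which makes the limit unnecessary. Poincar\'e-type inequalities have been used for concentration in multilayer random models before, e.g.\ in~\cite{gabrie}; we use the moment version of Maurey and Pisier~\cite{pisier}. Separating ridge functions by directional derivatives, as in our Lemma~\ref{lem:pos}, is classical~\cite{diaconis}.

\section{Theoretical Analysis for DARTS}\label{sec:main}

We first describe the model of~\cite{zhou}, and then state its convergence theorem and our strengthening.

\subsection{Formulation of DARTS}

The data are $n\ge2$ inputs $X_i\in\RR^{\bar m\times p}$ with labels $y_i\in\RR$. The cell has $h\ge 2$ nodes and $m\ge\bar m$ channels, and the kernel size $k_c$ is odd. For a matrix $Z$ with $p$ columns, the $t$-th column of $\Phi(Z)$ lists the entries of the $k_c$ columns of $Z$ centered at $t$, with zero padding. Thus $\Phi$ is linear and $\|\Phi(Z)\|_F\le\sqrt{k_c}\|Z\|_F$. With an activation $\sigma$ acting entrywise, let
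\[
\conv(W;Z)=m^{-1/2}\sigma(W\Phi(Z))\in\RR^{m\times p}.
\]
As in the proofs of~\cite{zhou}, which take $\bar m=m$, the factor $m^{-1/2}$ is used in every layer. The nodes are
\begin{equation}\label{eq:cell}
X_i^{(0)}=\conv(W^{(0)};X_i),\qquad
X_i^{(l)}=\sum_{s<l}\Big(\alpha^{(l)}_{s,2}X_i^{(s)}+\alpha^{(l)}_{s,3}\,\conv(W^{(l)}_s;X_i^{(s)})\Big)\quad(1\le l<h).
\end{equation}
The skip weights $\alpha^{(l)}_{s,2}$ and convolution weights $\alpha^{(l)}_{s,3}$ are fixed. In DARTS they come from a softmax shared with a zero operation, but we only use that they lie in $[0,1]$. Their respective maxima are denoted by $\alpha_2$ and $\alpha_3$. The predictions and the training loss are
\[
u_i=\sum_{l=0}^{h-1}\langle U_l,X_i^{(l)}\rangle,\qquad F(\theta)=\frac1{2n}\sum_{i=1}^n(u_i-y_i)^2,
\]
where $\theta$ collects all parameter matrices $W^{(0)}$, $W_s^{(l)}$ and $U_l$. Gradient descent is the iteration $\theta_{k+1}=\theta_k-\eta\nabla F(\theta_k)$ with $\eta>0$.

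\subsection{Analysis Results for DARTS}

We work under the assumptions of~\cite{zhou}.

\begin{assum}\label{a1}
The activation $\sigma$ is analytic and non-polynomial, with $|\sigma'|\le\mu$ and $|\sigma''|\le\rho$.
\end{assum}
\begin{assum}\label{a2}
The entries of $\theta_0$ are independent standard Gaussians.
\end{assum}
\begin{assum}\label{a3}
Each input has $\|X_i\|_F=1$, and no two inputs are parallel.
\end{assum}

Let $\lmin(K)=\min_{i\ne j}\lmin(K_{ij})$, where $K_{ij}=[X_i,X_j]^\top[X_i,X_j]$.\footnote{The statement in~\cite{zhou} prints the upper left block as $X_i^\top X_j$ and omits $i\neq j$. We use the Gram matrix intended in the proof of its Lemma~24. For $i=j$ that matrix is always singular.} Set
\[
c_{w0}=24\sqrt{k_cp},\qquad c=\big(1+\alpha_2+2\alpha_3\mu\sqrt{k_c}\,c_{w0}\big)^h .
\]

\begin{thm}[Theorem~1 of~\cite{zhou}]\label{thm:source}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\lmin(K)>0$. There are positive constants $c_\sigma,c_m,c_\eta$, with $c_\sigma$ determined by $\sigma$ and the inputs alone, for which the following holds. Put
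\[
\lambda=\frac{3c_\sigma}{4}\lmin(K)\,A,\qquad A=\sum_{s=0}^{h-2}\big(\alpha^{(h-1)}_{s,3}\big)^2\prod_{t=0}^{s-1}\big(\alpha^{(s)}_{t,2}\big)^2 .
\]
If $\delta\in(0,1)$ and
\begin{equation}\label{eq:source}
m\ge\frac{c_m\mu^2}{\lambda^2}\Big[\rho p^2n^2\log(n/\delta)+\frac{c^2k_c^2c_{w0}^2}{n}\Big],\qquad
\eta\le\frac{c_\eta\lambda}{\sqrt m\,\mu^4h^3k_c^2c^4},
\end{equation}
then, with probability at least $1-\delta$, $F(\theta_{k+1})\le(1-\eta\lambda/4)F(\theta_k)$ for all $k\ge0$.
\end{thm}

The proof is in Appendix~\ref{app:source}. Two points about the statement need comment.

First, \cite{zhou} asserts that $\lmin(K)>0$ follows from Assumption~\ref{a3}. This is true for $p=1$ but false in general, and Appendix~\ref{app:examples} gives non-parallel data on which the loss cannot tend to zero. If $\lmin(K)=0$, no finite width satisfies~\eqref{eq:source}. Listing positivity as a hypothesis therefore removes no case of the convergence claim.

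Second, \cite{zhou} leaves $c_m$ and $c_\eta$ unspecified. We obtain $c_\eta=1$, and our $c_m$ depends only on the activation, $h$, $k_c$, $p$ and a bound on the labels. It is at most exponential in $h$ and does not depend on $n,m,\delta,\alpha$ or the inputs. The constant in~\cite{zhou} also depends on the quantities just listed: it absorbs the initial residual (Lemma~19 there), a bound on the feature norms (Lemma~20), and a product of $h$ layerwise factors (Lemma~22). Appendix~\ref{app:examples} shows that some dependence of $c_m$ on $h$ is unavoidable.

We deduce Theorem~\ref{thm:source} from a stronger result. Define
\begin{equation}\label{eq:gain}
a_0=1,\qquad a_l=\sum_{s<l}\alpha^{(l)}_{s,2}\,a_s .
\end{equation}
So $a_l$ is the sum, over directed paths from node $0$ to node $l$, of the product of the skip weights on the path. Let $\phi_{i,t}$ be the $t$-th column of $\Phi(X_i)$. For a standard Gaussian vector $w$, define the $n\times n$ matrix $\Sigma$ and two scalars by
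\[
\Sigma_{ij}=\sum_{t=1}^p\operatorname{Cov}\big(\sigma(w^\top\phi_{i,t}),\sigma(w^\top\phi_{j,t})\big),\qquad
\kappa=\frac{\lmin(\Sigma)}{n},\qquad \Lambda=\kappa\sum_{l=0}^{h-1}a_l^2 .
\]
The matrix $\Sigma$ involves only one channel of the first layer. The factor $1/n$ reflects the averaging in $F$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\kappa>0$. Put $B=C_1h^4c$, where $C_1\ge1$ is a suitable constant depending only on $\mu,\rho,|\sigma(0)|,k_c,p$ and a bound on the labels. Let $\delta\in(0,1)$ and $q=4\log(n/\delta)$. If
\begin{equation}\label{eq:main}
\sqrt m\ge\frac{128B^2\sqrt q}{\Lambda},\qquad \eta\le\frac1{8B^3\sqrt q},
\end{equation}
then, with probability at least $1-\delta$, $F(\theta_{k+1})\le(1-\eta\Lambda/4)F(\theta_k)$ for all $k\ge0$.
\end{thm}

The proof is in Appendix~\ref{app:main}. Theorem~\ref{thm:main} improves Theorem~\ref{thm:source} in three ways. (1) The data condition is weaker: $\kappa>0$ holds as soon as the patches at one position are pairwise linearly independent, whereas $\lmin(K)>0$ requires $\bar m\ge2p$. (2) The step size need not decrease with $m$. (3) The architecture factor $\sum_la_l^2$ is always at least $\max(1,A)$ and can be much larger. When all mixture weights equal $1/3$, we have $A\le1/8$ at every depth, while $a_l=\frac13(\frac43)^{l-1}$ for $l\ge1$.

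\section{Conclusion}

The convergence theorem for DARTS follows from the forward features alone. Channel centering exposes the skip paths, and one derivative bound handles both initialization and training. Like the original, our result is a lower bound on the speed of training for a fixed architecture. It does not by itself rank the actual speeds of two architectures, and we do not claim that its dependence on depth is optimal.

\appendix

\section{Structure of This Document}

Appendix~\ref{app:notation} fixes notation and states the two quoted inequalities. Appendix~\ref{app:proofs} derives both theorems from three lemmas, which are proved in Appendix~\ref{app:lemmas}. Appendix~\ref{app:examples} justifies our comments on Theorem~\ref{thm:source} and is not used in the proofs.

\section{Notation and Preliminaries}\label{app:notation}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\|f\|_{L^r}=(\EE|f|^r)^{1/r}$. Expectations are taken over a standard Gaussian $\theta$. Let $\Psi_i=(X_i^{(0)},\dots,X_i^{(h-1)})$ be the vector of all features of sample $i$, and set
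\[
M=n^{-1/2}[\Psi_1,\dots,\Psi_n],\qquad G=M^\top M,\qquad
\omega=\max\Big\{1,\ \max_W\frac{\|W\|_{\op}}{\sqrt m}\Big\}.
\]
These are functions of $\theta$. The last maximum runs over all parameter matrices, including the $U_l$. There are at most $h^2$ of them, each with $m$ rows and at most $k_cpm$ columns.

\subsection{Gaussian Inequalities}

A standard Gaussian $d_1\times d_2$ matrix $W$ satisfies~\cite[Theorem~II.13]{ds}
\begin{equation}\label{eq:gordon}
\EE\|W\|_{\op}\le\sqrt{d_1}+\sqrt{d_2}.
\end{equation}
Let $f$ be an integrable, locally Lipschitz function of a standard Gaussian vector, and let $r\ge2$. The Maurey--Pisier inequality~\cite[Theorem~2.2]{pisier} gives
\begin{equation}\label{eq:pisier}
\|f-\EE f\|_{L^r}\le2\sqrt r\,\big\|\,\|\nabla f\|\,\big\|_{L^r}.
\end{equation}
The constant there is $\frac\pi2\|\mathcal N(0,1)\|_{L^r}$, which is at most $2\sqrt r$.

\section{Proofs of Results in Sec.~\ref{sec:main}}\label{app:proofs}

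\subsection{Auxiliary Lemmas}

The following lemmas hold under Assumptions~\ref{a1}--\ref{a3}.

\begin{lem}[Skip paths]\label{lem:mean}
$\EE G\succeq(1-1/m)\Lambda I$.
\end{lem}

\begin{lem}[Derivatives]\label{lem:der}
Let $b(t)=C_0h^4t^3(1+\alpha_2+\alpha_3\mu\sqrt{k_c}\,t)^h$, where $C_0$ is large enough in terms of $\mu,\rho,|\sigma(0)|,k_c,p$. For every $\theta$ and $i$, with $D$ denoting the Jacobian in $\theta$,
\[
\|\Psi_i\|\le b(\omega),\qquad\|D\Psi_i\|_{\op}\le\frac{b(\omega)}{\sqrt m},\qquad
\|\nabla u_i\|\le b(\omega),\qquad\|\nabla^2u_i\|_{\op}\le b(\omega)^2 .
\]
\end{lem}

\begin{lem}[Positivity]\label{lem:pos}
We have $\kappa\le\mu^2k_c$. If $\phi_{1,t},\dots,\phi_{n,t}$ are pairwise linearly independent for some $t$, then $\kappa>0$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $C_0\ge\max\{1,\mu\sqrt{k_c},\max_i|y_i|\}$ and $B=b(2c_{w0})$, which has the form $C_1h^4c$. By~\eqref{eq:gain}, $\sum_la_l\le(1+\alpha_2)^{h-1}\le c$. So Lemma~\ref{lem:pos} gives $\Lambda\le\mu^2k_cc^2\le B^2/h^8$, and~\eqref{eq:main} implies $m\ge h^{16}q\ge2(h+3)q$. Note also that $q\ge2$.

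\medskip
\noindent\textbf{Step 1. Initialization.}
The operator norm is $1$-Lipschitz. By~\eqref{eq:gordon} and~\eqref{eq:pisier} with $r=m$, each $\|W\|_{\op}/\sqrt m$ has $L^m$ norm at most $3+\sqrt{k_cp}\le4\sqrt{k_cp}$. Hence
\[
\|\omega\|_{L^m}\le(1+h^2)^{1/m}\cdot4\sqrt{k_cp}\le c_{w0}/3 .
\]
The polynomial $b$ has nonnegative coefficients and degree at most $h+3$. Minkowski's inequality therefore gives $\|b(\omega)\|_{L^{2q}}\le b(\|\omega\|_{L^m})\le B$.

By Lemma~\ref{lem:der}, $\|\nabla u_i\|\le b(\omega)$ and $\|\nabla G_{ij}\|\le2b(\omega)^2/(n\sqrt m)$. Also $\EE u_i=0$, because the $U_l$ are centered and independent of the features. Now~\eqref{eq:pisier} yields
\[
\|u_i\|_{L^q}\le2B\sqrt q,\qquad\|G_{ij}-\EE G_{ij}\|_{L^q}\le\frac{4B^2\sqrt q}{n\sqrt m}.
\]
By Markov's inequality, $|f|>3\|f\|_{L^q}$ has probability at most $e^{-q}$. We apply this to $\omega$, to each $u_i$ and to each $G_{ij}-\EE G_{ij}$. Outside an event of probability $(1+n+n^2)e^{-q}\le\delta$, the point $\theta_0$ then satisfies
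\begin{equation}\label{eq:init}
\omega\le c_{w0},\qquad\max_i|u_i-y_i|\le7B\sqrt q,\qquad
\lmin(G)\by{172}{\ge}\Big(1-\frac1m\Big)\Lambda-\frac{12B^2\sqrt q}{\sqrt m}\by{173}{\ge}\frac9{16}\Lambda .
\end{equation}
Here \ding{172} uses Lemma~\ref{lem:mean} and $\|G-\EE G\|_{\op}\le n\max_{i,j}|G_{ij}-\EE G_{ij}|$, and \ding{173} uses~\eqref{eq:main} and $m\ge4$. The rest of the proof is deterministic and assumes~\eqref{eq:init}.

\medskip
\noindent\textbf{Step 2. Gradient bounds near $\theta_0$.}
Let $\mathcal B$ be the closed ball about $\theta_0$ of radius $R=32B\sqrt{q/\Lambda}$. By~\eqref{eq:main}, $R/\sqrt m\le\sqrt\Lambda/(4B)\le1$. So $\omega\le c_{w0}+1$ and $b(\omega)\le B$ on $\mathcal B$. For $\theta\in\mathcal B$, Lemma~\ref{lem:der} gives
\[
\|M(\theta)-M(\theta_0)\|\le BR/\sqrt m\le\sqrt\Lambda/4 .
\]
Together with~\eqref{eq:init}, this shows that $\|M(\theta)v\|\ge\frac12\sqrt\Lambda\|v\|$ for all $v\in\RR^n$. The gradient of $F$ in $(U_0,\dots,U_{h-1})$ is $M(u-y)/\sqrt n$, and the full gradient is $\frac1n\sum_i(u_i-y_i)\nabla u_i$. Therefore
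\begin{equation}\label{eq:pl}
\tfrac12\sqrt\Lambda\,\sqrt{2F}\le\|\nabla F\|\le B\sqrt{2F}\qquad\text{on }\mathcal B.
\end{equation}

\medskip
\noindent\textbf{Step 3. Linear convergence.}
Let $e_k=\sqrt{2F(\theta_k)}$, so that $e_0\le7B\sqrt q$. We show by induction that
\begin{equation}\label{eq:ind}
\|\theta_k-\theta_0\|\le4(e_0-e_k)/\sqrt\Lambda ,
\end{equation}
which is trivial for $k=0$. Assume it for $k$, and put $d=-\eta\nabla F(\theta_k)$. Then $e_k\le e_0$ and $\|\theta_k-\theta_0\|\le7R/8$. By~\eqref{eq:pl} and~\eqref{eq:main}, $\|d\|\le\eta Be_0\le1\le R/8$. So the segment from $\theta_k$ to $\theta_{k+1}$ lies in $\mathcal B$.

By Lemma~\ref{lem:der}, the increments $\Delta_i=u_i(\theta_{k+1})-u_i(\theta_k)$ satisfy $|\Delta_i|\le B\|d\|$ and $|\Delta_i-\langle\nabla u_i(\theta_k),d\rangle|\le B^2\|d\|^2/2$. Expanding the squares in $F$ gives
\[
F(\theta_{k+1})\le F(\theta_k)+\langle\nabla F(\theta_k),d\rangle+\frac{B^2(e_k+1)}2\|d\|^2
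\by{172}{\le}F(\theta_k)-\frac\eta2\|\nabla F(\theta_k)\|^2
\by{173}{\le}\Big(1-\frac{\eta\Lambda}4\Big)F(\theta_k),
\]
where \ding{172} uses $\eta B^2(e_k+1)\le8\eta B^3\sqrt q\le1$ and \ding{173} uses~\eqref{eq:pl}. This is the claimed contraction at step $k$. From \ding{172} and~\eqref{eq:pl} we also get
\[
2e_k(e_k-e_{k+1})\ge e_k^2-e_{k+1}^2\ge\eta\|\nabla F(\theta_k)\|^2\ge\tfrac12\sqrt\Lambda\,e_k\|d\| .
\]
Thus $\|d\|\le4(e_k-e_{k+1})/\sqrt\Lambda$; if $e_k=0$, both sides vanish. Adding this to~\eqref{eq:ind} completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:source}}\label{app:source}

\begin{proof}
For $i\ne j$, the first columns of $X_i$ and $X_j$ are linearly independent because $K_{ij}\succ0$. So are the patches $\phi_{i,1}$ and $\phi_{j,1}$, which contain them. Hence $\kappa>0$ by Lemma~\ref{lem:pos}, for every kernel size. For $k_c\ge2p-1$ each patch is the whole input padded with zeros, so $\kappa$ takes only finitely many values as $k_c$ varies. Their minimum $\kappa_*>0$ depends only on $\sigma$ and the inputs. Let $\bar B\ge B$ be the value of $B$ at $\alpha_2=\alpha_3=1$, and choose
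\[
c_\sigma=\frac{4\kappa_*}{3\lmin(K)},\qquad c_m=\frac{128^2\bar B^6}{\mu^2\rho},\qquad c_\eta=1 .
\]
Here $\mu,\rho>0$ because $\sigma$ is not a polynomial. With this choice, $\lambda=\kappa_*A$.

All mixture weights lie in $[0,1]$, so $a_s\ge\alpha^{(s)}_{0,2}\ge\prod_{t<s}\alpha^{(s)}_{t,2}$ for $s\ge1$, and $a_0=1$. Hence $A\le\sum_sa_s^2$ and $\lambda\le\Lambda$. Also $A\le h$, so $\lambda\le\mu^2k_ch$. Since $n^2\log(n/\delta)\ge q$, the conditions~\eqref{eq:source} imply
\[
\sqrt m\ge\frac{128B^3\sqrt q}{\lambda}\ge\frac{128B^2\sqrt q}{\Lambda},\qquad
\eta\le\frac{\lambda^2}{128B^3\sqrt q\,\mu^4h^3k_c^2c^4}\le\frac1{8B^3\sqrt q}.
\]
Theorem~\ref{thm:main} applies, and $1-\eta\Lambda/4\le1-\eta\lambda/4$.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:mean}}

\begin{proof}
The features grow at most polynomially in $\theta$, so all expectations below are finite. Let $P=I-\frac1m\mathbf 1\mathbf 1^\top$ be the orthogonal projection that subtracts the channel average. The matrix $W_s^{(l)}$ is independent of $(W^{(0)},X_i^{(s)})$. Conditionally on this pair, the rows of $\conv(W_s^{(l)};X_i^{(s)})$ have equal means, so
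\[
\EE\big[P\,\conv(W_s^{(l)};X_i^{(s)})\,\big|\,W^{(0)}\big]=0 .
\]
Comparing~\eqref{eq:cell} with~\eqref{eq:gain}, we obtain by induction on $l$ that
\[
\EE\big[PX_i^{(l)}\,\big|\,W^{(0)}\big]=a_l\,PX_i^{(0)} .
\]
Fix $v\in\RR^n$ and let $Z_l=\sum_iv_iX_i^{(l)}$. Then
\[
\EE\|Z_l\|^2\ge\EE\|PZ_l\|^2\by{172}{\ge}a_l^2\,\EE\|PZ_0\|^2\by{173}{=}a_l^2\,\frac{m-1}m\,v^\top\Sigma v .
\]
Here \ding{172} is the conditional Jensen inequality. Step \ding{173} is the formula for the expected sample variance: the rows of $\sqrt mZ_0$ are i.i.d., and the variances of their coordinates sum to $v^\top\Sigma v$. Since $v^\top Gv=\frac1n\sum_l\|Z_l\|^2$, summing over $l$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:der}}\label{app:der}

\begin{proof}
We drop the index $i$ and write $C$ for constants depending only on $\mu,\rho,|\sigma(0)|,k_c,p$. Dots denote derivatives along an arbitrary unit-speed line through $\theta$. So every parameter matrix has $\|\dot W\|\le1$ and $\ddot W=0$. Put
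\[
x_l=\|X^{(l)}\|,\qquad x_l'=\sqrt m\|\dot X^{(l)}\|,\qquad x_l''=\sqrt m\|\ddot X^{(l)}\| .
\]
For $Y=W\Phi(X^{(s)})$, the product rule gives
\[
\|Y\|\le\sqrt{k_cm}\,\omega x_s,\qquad\|\dot Y\|\le\sqrt{k_c}(x_s+\omega x_s'),\qquad\|\ddot Y\|\le\sqrt{k_c}(2x_s'+\omega x_s'').
\]
The same bounds hold in the first layer with $(1,0,0)$ in place of $(x_s,x_s',x_s'')$. For $V=\sigma(Y)$, the chain rule gives
\[
\|V\|\le|\sigma(0)|\sqrt{mp}+\mu\|Y\|,\qquad\|\dot V\|\le\mu\|\dot Y\|,\qquad\|\ddot V\|\le\rho\|\dot Y\|^2+\mu\|\ddot Y\| .
\]
Substitute these into~\eqref{eq:cell}. With $\gamma=\alpha_2+\alpha_3\mu\sqrt{k_c}\,\omega$ and all sums over $s<l$, we find for $0\le l<h$ that
\begin{align*}
x_l&\le\gamma\textstyle\sum x_s+Ch\omega,\\
x_l'&\le\gamma\textstyle\sum x_s'+C\big(1+\sum x_s\big),\\
x_l''&\le\gamma\textstyle\sum x_s''+C\big(1+\sum(x_s+\omega x_s')\big)^2 .
\end{align*}
Suppose a nonnegative sequence satisfies $z_l\le\gamma\sum_{s<l}z_s+\beta\Gamma^l$ with $\Gamma\ge1+\gamma$. Its partial sums then obey $S_l\le\Gamma S_{l-1}+\beta\Gamma^l$, so $S_l\le h\beta\Gamma^l$ for $l<h$. Let $g=1+\gamma$, and apply this to the three lines in turn with $\Gamma=g,g,g^2$:
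\[
\sum_{s\le l}x_s\le Ch^2\omega g^l,\qquad\sum_{s\le l}x_s'\le Ch^3\omega g^l,\qquad\sum_{s\le l}x_s''\le Ch^7\omega^4g^{2l}.
\]
Since $b(\omega)=C_0h^4\omega^3g^h$, the first two estimates give the bounds on $\Psi$ and $D\Psi$. Finally, $\|U_l\|\le\sqrt{pm}\,\omega$, so
\[
|\dot u|\le\sum_l(x_l+\sqrt p\,\omega x_l')\le b(\omega),\qquad
|\ddot u|\le\sum_l(2x_l'+\sqrt p\,\omega x_l'')\le b(\omega)^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pos}}

\begin{proof}
Since $\sigma$ is $\mu$-Lipschitz, $\kappa\le\Sigma_{11}\le\mu^2\sum_t\|\phi_{1,t}\|^2\le\mu^2k_c$.

For the second claim, write $\phi_j=\phi_{j,t}$ and suppose that $v^\top\Sigma v=0$. The continuous function $f(w)=\sum_jv_j\sigma(w^\top\phi_j)$ then has zero Gaussian variance, so it is constant. Fix $i$. By pairwise independence, we can choose vectors $z_1,\dots,z_n$ with $z_j^\top\phi_i=1$ for all $j$ and $z_j^\top\phi_j=0$ for $j\ne i$. Differentiating $f$ once along each $z_j$ removes every term except the $i$-th, and leaves $v_i\sigma^{(n)}(w^\top\phi_i)=0$ for all $w$. As $\phi_i\neq0$ and $\sigma$ is not a polynomial, $v_i=0$. Thus $\Sigma\succ0$.
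\end{proof}

\section{Two Examples Concerning Theorem~\ref{thm:source}}\label{app:examples}

In this appendix, $\mathbf e_1,\mathbf e_2,\dots$ are standard basis vectors.

\medskip
\noindent\textbf{Non-parallel inputs do not suffice.}
Let $k_c=1$ and $p=2$, and let $X_1,\dots,X_4$ be $[\mathbf e_1,\mathbf e_3]$, $[\mathbf e_1,\mathbf e_4]$, $[\mathbf e_2,\mathbf e_3]$, $[\mathbf e_2,\mathbf e_4]$, each divided by $\sqrt2$. Assumption~\ref{a3} holds, but $K_{12}$ is singular. The prediction is a function of the first column plus a function of the second, so $u_1-u_2-u_3+u_4=0$ for every $\theta$. With labels $(1,-1,-1,1)$, the vector $u$ is orthogonal to $y$. Hence $F\ge1/2$ everywhere, and no positive rate is possible.

\medskip
\noindent\textbf{The constant $c_m$ must depend on $h$.}
Take $\sigma(t)=1-\cos t$, $\mu=\rho=p=k_c=1$, $n=\bar m=2$, $X_i=\mathbf e_i$ and $y_i=1$, so that $\lmin(K)=1$. For $h\ge3$, choose the skip weights into nodes $1,\dots,h-2$ and the convolution weights into node $h-1$ so close to one that $A\ge h/2$. Then $\lambda\ge3c_\sigma h/8$, which exceeds $8$ for large $h$.

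For $\epsilon\le1$, let $E$ be the event that $\omega(\theta_0)\le24$ and all $2m$ entries of $W^{(0)}$ lie in $[-\epsilon,\epsilon]$. In the notation of Appendix~\ref{app:der}, on $E$ we have $x_0,x_0'\le\epsilon$, because $|\sigma(t)|,|\sigma'(t)|\le|t|$. Since $\sigma(0)=0$, we also have $x_l+x_l'\le26\sum_{s<l}(x_s+x_s')$ for $l\ge1$. So $\|\nabla u_i(\theta_0)\|\le L^h\epsilon$ for an absolute constant $L\ge1$. Take $\epsilon=L^{-h}$. For large $m$, independence of the matrices gives $\mathbb P(E)\ge\frac12(\epsilon/3)^{2m}\ge e^{-L'hm}$ with $L'$ absolute.

On $E$ we have $\|\nabla F(\theta_0)\|^2\le2F(\theta_0)$, and $F(\theta_0)>0$ almost surely. Therefore
\[
\frac{F(\theta_2)}{F(\theta_1)}=1-\eta\frac{\|\nabla F(\theta_0)\|^2}{F(\theta_0)}+o(\eta)>1-\frac{\eta\lambda}4
\]
for all sufficiently small $\eta$. By Fatou's lemma, the failure probability has lower limit at least $e^{-L'hm}$ as $\eta\to0$. On the other hand, for large $m$ the conditions~\eqref{eq:source} allow $\delta=2\exp(-m\lambda^2/(8c_m))$, whatever the values of $c_{w0}$ and $c_\eta$. Letting $m\to\infty$ forces $c_m\ge\lambda^2/(8L'h)$, which grows at least linearly in $h$.

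\end{document}
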